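# Optimal Interval Features for Multi-Class Targets: Exponent 4/3 for Three Classes, and Subquadratic Time for Every Fixed Number of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $N$ labeled examples sorted by a numeric attribute, we look for the interval whose class counts maximize a convex quality measure. Mampaey et al. solve this problem in linear time for two classes. Known results on lattice polytopes give roughly $N^{3/2}$ time for three classes, and nothing below $N^2$ for four. We prove that three classes can be handled in $O(N^{4/3}\log^{7/2}N)$ time, once the sorted split points are read and with unit-cost evaluations of the measure. We also prove that $\Omega(N^{4/3})$ evaluations are necessary when the measure is a black box. The main step is a nearly tight bound on the number of vertices of the Minkowski sum of two monotone lattice paths in $\mathbb Z^3$. For every fixed number $c$ of classes, we give an algorithm whose exponent is strictly below 2. For black-box measures and large $c$, the best possible saving in the exponent is $c^{-c/2}$ up to a factor $2^{O(c)}$.

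**Keywords:** Interval features, multi-class targets, convex functions, coverage space, Minkowski sums, lattice polytopes

## 1. Introduction

Decision trees and subgroup descriptions are assembled from simple tests on attributes, and a learner has to select such tests many times. For a numeric attribute, one natural test asks whether the value lies in an interval.

Consider, for example, hospital records with three outcomes: discharge, admission, and intensive care. We may want the range of body temperatures that is most informative about the outcome. Each range has a vector of three class counts, and measures such as Information Gain are convex functions of this vector. Trying all ranges takes quadratic time.

Mampaey et al. [2015, Property 5] showed that for a binary target, the best interval with endpoints in a sorted set $T$ can be found in $O(N+|T|)$ time. Their method evaluates only vertices of convex hulls of count vectors. With more classes these hulls can be much larger, and the question is how much.

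In this article we extend their theorem beyond two classes. The number of classes $c$ is fixed, the data are sorted, and an evaluation of the measure takes unit time.

- **Three classes.** An optimal interval can be found in $O(N^{4/3}\log^{7/2}N+|T|)$ time (Property 3). For a black-box convex measure, $\Omega(N^{4/3})$ evaluations are necessary, even with randomization (Property 5). The best previous bound we know of has exponent $3/2$.
- **Any number of classes.** An optimal interval can be found in $O(N^{2-\eta_c}+|T|)$ time, where $\eta_c\ge c^{-c/2}2^{-O(c)}$ (Property 4). No black-box algorithm saves more than $c^{-c/2}2^{O(c)}$ in the exponent (Property 6). For $c\ge4$ we know of no earlier published worst-case bound for general convex measures with an exponent below 2.

Section 2 reviews related work, and Section 3 fixes notation. Section 4 bounds the sizes of the relevant hulls, and Section 5 turns these bounds into algorithms. Section 6 constructs worst-case datasets, and Section 7 concludes.

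## 2. Related Work

**Two classes.** Mampaey et al. [2015] decompose the set of intervals into Minkowski differences of sets of half-intervals. We reuse this decomposition. Bernholt et al. [2009] had earlier obtained linear-time algorithms for interval problems with two statistics, using constrained Minkowski sums. Planar hulls in this setting have $O(N^{2/3})$ vertices, a bound that goes back to Jarník [1926]. Jo and Köppl [2026] prove that it is tight for intervals of binary arrays.

**More classes.** Corollary 1 of Mampaey et al. bounds the size of a hull by $O(N^{c-4/3})$. A theorem of Andrews [1963] does better: a full-dimensional lattice polytope of volume $V$ in $\mathbb R^c$ has $O(V^{(c-1)/(c+1)})$ vertices. For $c=3$ this gives $O(N^{3/2})$ vertices, and an output-sensitive construction gives the same running time up to logarithms. For $c\ge4$ the bound exceeds the number of intervals.

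Sachan and Bhattacharya [2012] maximize the chi-square statistic in $O(N^{3/2})$ time, with high probability on random strings. Chan and Lewenstein [2015] decide, after truly subquadratic preprocessing, whether a given vector is the count vector of an interval. They do not optimize a measure. Like them, we use the fact that a monotone path splits into few blocks of small diameter.

**Minkowski sums.** The sum of two three-dimensional polytopes can have quadratically many vertices [Fukuda and Weibel, 2007]. The exponent $4/3$ also occurs for convexly independent subsets of planar sums [Eisenbrand et al., 2008], which is a different problem. From Andrews we take the idea of comparing the area of facets with the number of short integer normals. Step 3 of Lemma 1 is a discrete relative of the inequality of Glaeser [1963] for the derivative of a nonnegative function.

## 3. Preliminaries and Notation

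The dataset has $N\ge2$ examples, each in one of $c$ classes. Implicit constants in bounds on $N$ may depend on $c$. As in Mampaey et al., the examples and the split points $T$ are given in sorted order.

Let $s(\tau)=(n_1,\dots,n_c)$ count, by class, the examples with attribute value at most $\tau$. One scan computes these vectors in $O(N+|T|)$ time. For $\tau<\tau'$ in $T$, the *stamp point* of the interval $]\tau,\tau']$ is $s(\tau')-s(\tau)$. We seek an interval whose stamp point maximizes a convex function $\varphi$. Evaluating $\varphi$, comparing its values, and operating on $O(\log N)$-bit integers take unit time.

For a finite set $S$, we write $CH(S)$ for its convex hull and $H(S)$ for the vertices of that hull. A convex function attains its maximum over $S$ on $H(S)$. The Minkowski sum of two sets is $A\oplus B=\{a+b\mid a\in A,\ b\in B\}$. Its vertices correspond bijectively to the pairs $(a,b)$ for which some linear functional has unique maximizer $a$ on $A$ and unique maximizer $b$ on $B$.

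For the upper bounds we use the coordinates $(t,n_1,\dots,n_{c-1})$, where $t=\sum_i n_i$ is called the *time*.

**Definition 1.** A *track of length $N$* is a nonempty subset of $\mathbb Z^c$ whose times lie in an interval of length $N$, and in which any two points differ in each coordinate by at most their difference in time.

Such a track has at most $N+1$ points. The points $s(\tau)$ form a track. Negatives and nonempty subsets of tracks are again tracks.

## 4. Convex Hulls in Coverage Space

We bound $|H(A\oplus B)|$ for two tracks $A$ and $B$, first for $c=3$ and then in general.

### 4.1. Normal Diagrams

Let $A\subset\mathbb Z^3$ be a track of length $N$, with coordinates $(t,x,y)$. To each point $(\mu,\lambda)$ of the rectangle $R=[0,1]\times[-3,3]$, attach the functional $y+\mu x-\lambda t$. Grouping these points by their maximizing vertex of $CH(A)$ divides $R$ into convex cells. We call this subdivision the *diagram* of $A$.

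For an edge $e$ of $CH(A)$, we also write $e=(e_t,e_x,e_y)$ for its vector, oriented so that $e_t>0$. The edge is maximizing along a segment of the line
$$\lambda=\lambda_e(\mu):=\frac{e_y+\mu e_x}{e_t}.$$
This segment is the *arc* of $e$, and its projection on the $\mu$-axis is a closed interval $I_e$. We ignore edges for which $I_e$ has empty interior. By Euler's formula there are $O(N)$ arcs. Note that $|\lambda_e|\le2$ on $[0,1]$.

Let $w(t,\mu)$ be a point maximizing $y+\mu x$ on the slice of $CH(A)$ at time $t$. Write $g(t,\mu)$ for the maximum and $\xi(t,\mu)$ for the $x$-coordinate of $w(t,\mu)$. The function $g(\cdot,\mu)$ is concave, and every edge with $\mu\in I_e$ projects onto a piece of its graph with slope $\lambda_e(\mu)$. If $\mu$ is interior to $I_e$, then $w(t,\mu)$ lies on $e$ for all $t$ in the time range of $e$. The edges with $\mu$ interior to $I_e$ have non-overlapping time ranges, and their slopes strictly decrease with time.

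For $\mu<\mu'$, write $w(t,\mu')-w(t,\mu)=(0,\Delta x,\Delta y)$. Optimality gives $\Delta y+\mu\Delta x\le0\le\Delta y+\mu'\Delta x$. Hence
$$\Delta x\ge0,\qquad \Delta y=-\mu^*\Delta x\quad\text{for some }\mu^*\in[\mu,\mu'].\tag{1}$$
It follows that for any $\mu,\mu'\in[0,1]$, the point $(t,x,y)=w(t,\mu)$ satisfies
$$0\le g(t,\mu')-(y+\mu'x)\le|\mu'-\mu|\,|\xi(t,\mu')-\xi(t,\mu)|.\tag{2}$$

**Definition 2.** For $p=(p_t,p_x,p_y)$, put $D_p(\mu)=|p_x-\mu p_y|$ and $\|p\|=\max(|p_x|,|p_y|)$. A *pole* of an edge $e$ is a primitive integer vector $p$, orthogonal to $e$, such that $D_p$ has no zero in the interior of $I_e$.

A pole satisfies $|p_t|\le2\|p\|$, so there are $O(h^3)$ poles with $\|p\|\le h$. If $e\times e'=\kappa p$, then expanding the cross product gives
$$|\lambda_e(\mu)-\lambda_{e'}(\mu)|=\frac{|\kappa|\,D_p(\mu)}{e_te'_t}.\tag{3}$$
Thus arcs that run close together make $D_p$ small. The next lemma limits how often this can happen.

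### 4.2. Three Classes

**Lemma 1.** Let $A\subset\mathbb Z^3$ be a track of length $N$. For each edge $e$, choose finitely many subintervals of $I_e$ with disjoint interiors, and let $Z_e$ be their union. On each subinterval choose a pole $p=p(e,\mu)$ of $e$ with $D_p\ge1/(2N^2)$ throughout. Then
$$\sum_e\int_{Z_e}\frac{d\mu}{D_{p(e,\mu)}(\mu)}=O(N^{2/3}\log^5N).$$

*Proof.* Consider the pairs $(e,\mu)$ with $\mu\in Z_e$. Let $\theta(e,\mu)$ be the distance from $\mu$ to the nearer end of $I_e$. If $D_p(\mu)<\|p\|/2$, then $|p_y|\ge\|p\|/2$, and the zero $\mu_p=p_x/p_y$ of $D_p$ satisfies
$$\theta(e,\mu)\le|\mu-\mu_p|\le 2D_p(\mu)/\|p\|.\tag{4}$$
In every case, therefore, $D_p(\mu)\ge\|p\|\,\theta(e,\mu)/2$.

Pairs with $\theta(e,\mu)<N^{-3}$ contribute $O(1)$ in total. Among the others, pairs with $\|p\|>N^{1/3}$ contribute $O(N^{-1/3}\log N)$ per edge, which is within the bound. Divide the remaining pairs into $O(\log^4N)$ *families* according to powers of two $L,h,r,\theta$ with
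$$L\le e_t<2L,\quad h\le\|p\|<2h,\quad r\le\frac{D_p(\mu)}{\|p\|}<2r,\quad\theta\le\theta(e,\mu)<2\theta.$$
Here $h\le N^{1/3}$, $r\le2$, and $N^{-3}/2\le\theta\le4r$.

Fix one family and put $\varepsilon=\theta/r\le4$. The *mass* of a set of pairs is its measure in $\mu$, summed over the edges and divided by $r$. The integrand is at most $1/(hr)$, so it suffices to show that the family has mass $O(hN^{2/3}\log N)$.

We begin with two counting facts. For a fixed $p$, the values of $\mu$ occurring in the family have measure $O(r)$. This follows from (4) if $r\le1/4$, and is trivial otherwise. Hence:

**(a)** A subset of the family in which at most $k$ edges share the same $(p,\mu)$ has mass $O(h^3k)$.

Two edges sharing $(p,\mu)$ are not parallel, so $e\times e'=\kappa p$ for an integer $\kappa$ with $1\le|\kappa|\le8L^2/h$. By (3), their slopes differ by at least $D_p(\mu)/(4L^2)$ and at most $8D_p(\mu)/h$. Hence:

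**(b)** At most $1+32L^2/h$ edges share $(p,\mu)$, and their slopes at $\mu$ are at least $hr/(4L^2)$ apart.

Next, cut the time axis into *windows* of length $L/2$. Assign each edge of the family to one window contained in its time range. This uses $O(N/L)$ windows. For a given window and a given $\mu$, there is at most one pair.

For a window $W$, let $J_W$ be the smallest closed interval containing the values $\mu$ of its pairs. Let $\xi_W(\mu)$ be the sum of $\xi(t,\mu)$ over the two endpoints $t$ of $W$. By (1), $\xi_W$ is nondecreasing. Moreover:

**(c)** The function $\xi_W$ increases by at most $16L$ on $J_W$.

Indeed, at either end of $J_W$, the point $w(t,\mu)$ lies on an edge of duration less than $2L$. It is therefore within $2L$, in every coordinate, of a point of the track. The two track points differ by at most $4L$ in time, and hence in $x$. So each of the two terms of $\xi_W$ increases by at most $8L$.

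*Step 1: a bound for the whole family.* Let $e_1,\dots,e_n$ be the edges assigned to $W$. Choose pairs $(e_i,\mu_i)$ in the family, indexed so that $\mu_1<\dots<\mu_n$. The intervals $I_{e_i}$ have disjoint interiors, so $d_i=\mu_{i+2}-\mu_i\ge\theta$.

Fix $i\le n-2$ and let $p=p(e_i,\mu_i)$. Put $\psi(z)=\langle p,z-a\rangle$, where $a$ is an endpoint of $e_i$. At the middle time of $W$, the edges $e_i,e_{i+1},e_{i+2}$ meet the slice of $CH(A)$ in three distinct extreme points. These are not collinear, so the plane $\psi=0$ does not contain all three edges. Consequently $\psi$ is a nonzero integer at an endpoint of $e_j$, for some $j\in\{i+1,i+2\}$.

The function $\psi$ is affine along $e_j$, and $W$ occupies at least a quarter of the duration of $e_j$. Thus $|\psi(w(t,\mu_j))|\ge1/7$ at one endpoint $t$ of $W$. On the other hand, $\psi(w(t,\mu_i))=0$. By (1),
$$\tfrac17\le D_p(\mu^*)\,\Delta x\le2h(2r+d_i)\,\Delta x\le\frac{12hd_i}{\varepsilon}\bigl(\xi_W(\mu_{i+2})-\xi_W(\mu_i)\bigr).$$
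Take square roots and sum over $i$. Since $\sum d_i\le2$, the Cauchy–Schwarz inequality and (c) give $n=O(\sqrt{hL/\varepsilon})$. Each edge contributes mass $O(\varepsilon)$. The mass of the family is therefore
$$O\bigl(N\sqrt{\varepsilon h/L}\bigr).\tag{5}$$

*Step 2: marginal and fast pairs.* Put $X=N^{1/3}/h$. Call a pair $(e,\mu)$ with window $W$ *marginal* if $[\mu-8r,\mu+8r]\not\subseteq J_W$. Call any other pair *fast* if
$$\xi_W(\mu+8r)-\xi_W(\mu-8r)>X,$$
and *slow* otherwise.

Marginal pairs have mass $O(1)$ per window, and so $O(N/L)$ in total. By (a) and (b), their mass is also $O(h^3+h^2L^2)$. Now
$$\min(N/L,\,h^2L^2)\le(N/L)^{2/3}(h^2L^2)^{1/3}=(hN)^{2/3},$$
and $h^3\le hN^{2/3}$. So marginal pairs have mass $O(hN^{2/3})$.

By (c), the integral of $\xi_W(\mu+8r)-\xi_W(\mu-8r)$ over all $\mu$ with $[\mu-8r,\mu+8r]\subseteq J_W$ is at most $256rL$. Markov's inequality shows that fast pairs have total mass $O(N/X)=O(hN^{2/3})$.

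*Step 3: slow pairs.* Fix $(p,\mu)$, and let $e_1,\dots,e_k$ be the edges of the slow pairs sharing it, in order of time. Write $\lambda_i=\lambda_{e_i}$. Slow pairs exist only if $r\le1/16$, so (4) applies.

All the lines $\lambda_i$ meet at abscissa $\mu_p$. At the reflected value $\mu'=2\mu_p-\mu$ we thus have
$$\lambda_{i'}(\mu')-\lambda_i(\mu')=\lambda_i(\mu)-\lambda_{i'}(\mu),\qquad|\mu'-\mu|\le8r.\tag{6}$$
We will show that for large $k$, this reversal of slopes contradicts the concavity of $g(\cdot,\mu')$.

Let $q=\lceil\log_2(128N^5)\rceil+1$ and $\ell=\lfloor(k-1)/(2q+1)\rfloor$. If $\ell=0$, then $k=O(\log N)$. Otherwise, for $0\le j\le2q$, let group $j$ consist of $e_{j\ell+1},\dots,e_{(j+1)\ell+1}$. Let $\Delta_j$ be the drop in slope across this group at $\mu$.

By (b), each $\Delta_j$ lies between $N^{-5}/32$ and $4$. Start at $j=q$, and keep moving to a neighboring group whose drop is more than twice as large. This stops after fewer than $q$ moves. We obtain a group $j$ with $0<j<2q$ such that
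$$\Delta_{j\pm1}\le2\Delta,\qquad\text{where }\Delta:=\Delta_j\ge\frac{\ell hr}{4L^2}.$$

Put $m=\lfloor\varepsilon\ell/128\rfloor$. Each of the groups $j-1$ and $j+1$ contains a run of $m+1$ consecutive edges with drop at most $4m\Delta/\ell\le\varepsilon\Delta/32$. This is trivial if $m=0$. Otherwise it follows by averaging over $\lfloor\ell/m\rfloor$ successive runs.

Let $e_i,\dots,e_{i+m}$ be such a run. Take the point of $e_i$ at the start of its window and the point of $e_{i+m}$ at the end of its window. The chord $v$ between them has duration
$$v_t\ge(m+1)L/2\ge\varepsilon\ell L/256.$$
Its slope $\Lambda(\nu)=(v_y+\nu v_x)/v_t$ is affine in $\nu$.

Let $\nu$ be either $\mu$ or the point at distance $\theta$ from $\mu$ towards $\mu_p$. Then $\nu\in I_{e_i}\cap I_{e_{i+m}}$, and $\nu$ lies between $\mu$ and $\mu_p$ by (4). Concavity of $g(\cdot,\nu)$ gives
$$0\le\lambda_i(\nu)-\Lambda(\nu)\le\lambda_i(\nu)-\lambda_{i+m}(\nu)\le\varepsilon\Delta/32.$$
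Extrapolating from these two values of $\nu$ to $\mu'$, we find
$$|\lambda_i(\mu')-\Lambda(\mu')|\le\frac{8r}{\theta}\cdot\frac{\varepsilon\Delta}{32}=\frac\Delta4.$$
Let $\Lambda_1$ and $\Lambda_2$ belong to the earlier and the later run. The slopes of their first edges differ by at least $\Delta$ at $\mu$. So (6) yields
$$\Lambda_2(\mu')-\Lambda_1(\mu')\ge\Delta/2.$$

By (2) and slowness, the four chord endpoints project to within $8rX$ of the graph of $g(\cdot,\mu')$. That function is concave, so its later chord is no steeper than its earlier one. Therefore
$$\Lambda_2(\mu')-\Lambda_1(\mu')\le\frac{2\cdot8rX}{\varepsilon\ell L/256}.$$
The last two inequalities and the lower bound on $\Delta$ give $\ell^2=O(XL/(\varepsilon h))$. Since $k=O((\ell+1)\log N)$, fact (a) bounds the mass of the slow pairs by
$$O\Bigl(\bigl(h^3+h^2N^{1/6}\sqrt{L/\varepsilon}\,\bigr)\log N\Bigr).$$
This mass also obeys (5), and
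$$\min\Bigl(h^2N^{1/6}\sqrt{L/\varepsilon},\ N\sqrt{\varepsilon h/L}\Bigr)\le h^{5/4}N^{7/12}\le hN^{2/3}.$$
So the slow pairs have mass $O(hN^{2/3}\log N)$, as required. □

**Property 1.** If $A,B\subset\mathbb Z^3$ are tracks of length $N$, then
$$|H(A\oplus B)|=O(N^{4/3}\log^{5/2}N).$$

*Proof.* Swapping $x$ with $y$ and changing their signs gives eight symmetries, all of which preserve tracks. After one of them, any given vertex is the unique maximizer of a functional $y+\mu x-\lambda t$ with $0<\mu<1$. The maximizer does not change as $|\lambda|$ grows beyond 2, so we may take $|\lambda|<3$. It thus suffices to count the cells in the overlay of the diagrams of $A$ and $B$.

Call a node of the overlay *old* if it is a node of either diagram. The old nodes have total degree $O(N)$, so $O(N)$ faces touch them. Every other node is a transversal crossing of two arcs and has degree four. If a cell touches no old node, its sides alternate between the two diagrams, so it has at least four sides. Euler's formula reads
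$$\sum_{\text{nodes}}(4-\text{degree})+\sum_{\text{faces}}(4-\text{number of sides})=8.$$
The positive terms total $O(N)$. Hence all but $O(N)$ cells are quadrilaterals whose four corners are crossings.

Consider such a quadrilateral. Two opposite sides lie on the arcs of edges $e,e'$ of $CH(A)$, and the other two on the arcs of edges $f,f'$ of $CH(B)$. Choose the names so that the two angles on side $f$ sum to at most $\pi$, and likewise for side $e$. Then $|\lambda_e-\lambda_{e'}|$ is largest on side $e$ at the corner $e\cap f$. The same holds for $|\lambda_f-\lambda_{f'}|$ on side $f$.

Write $[e,f]=|e_xf_t-e_tf_x|\le2N^2$. Let $p$ be a primitive vector parallel to $e\times e'$. The arcs of $e$ and $e'$ bound a common convex cell of the diagram of $A$. So $\lambda_e-\lambda_{e'}$ does not change sign on $I_e$, and $p$ is a pole of $e$ by (3).

The function $D_p$ has no zero on the closed side $e$ of the quadrilateral. The ends of that side have rational abscissas with denominators $[e,f]$ and $[e,f']$. Hence $D_p\ge1/(2N^2)$ on the side. Let $w_A$ be the integral of $1/D_p$ over its range of $\mu$, and define $w_B$ symmetrically on side $f$.

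Apply Lemma 1 separately to the quadrilaterals lying above and below their chosen sides. Summing over all quadrilaterals, we get
$$\sum w_A+\sum w_B=O(N^{2/3}\log^5N).\tag{7}$$

Let $\alpha$ and $\beta$ be the widths in $\mu$ of sides $e$ and $f$. Following side $f$ from one end to the other shows that, at the corner $e\cap f$,
$$|\lambda_e-\lambda_{e'}|=\frac{\beta\,[e',f]}{e'_tf_t}.$$
By (3) and symmetry,
$$w_A\ge\frac{\alpha f_t}{\beta e_t[e',f]},\qquad w_B\ge\frac{\beta e_t}{\alpha f_t[e,f']}.$$
Multiplying gives
$$w_A\,w_B\,[e',f]\,[e,f']\ge1.\tag{8}$$

Finally, a crossing of the arcs of $e$ and $f$ corresponds to a parallelogram facet of $CH(A\oplus B)$ whose outer normal has positive $y$-coordinate. Its projection on the $(t,x)$-plane has area $[e,f]$. These projections have disjoint interiors and lie in a square of side $2N$. Each crossing is a corner of four cells, so $\sum[e',f]$ and $\sum[e,f']$ are at most $16N^2$.

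Take fourth roots in (8), sum, and apply Hölder's inequality with (7). The number of quadrilaterals is at most
$$\Bigl(\sum w_A\Bigr)^{1/4}\Bigl(\sum w_B\Bigr)^{1/4}(16N^2)^{1/2}=O(N^{4/3}\log^{5/2}N).\qquad\square$$

### 4.3. Any Number of Classes

In higher dimensions we use small parallelograms among the vertices to remove two dimensions at a time.

**Property 2.** Let $\delta_c=2(4c+1)^{-\lfloor c/2\rfloor}$. If $A,B\subset\mathbb Z^c$ are tracks of length $N$, then $|H(A\oplus B)|=O(N^{2-\delta_c})$.

*Proof.* Put $\delta(d)=2(4c+1)^{-\lfloor d/2\rfloor}$. We prove the following claim by induction on $d\le c$, with constants independent of $\pi$.

> Let $\pi:\mathbb R^c\to\mathbb R^d$ be linear and let $G\subseteq A\times B$. If the points $\pi(a+b)$, for $(a,b)\in G$, are distinct and are all vertices of their hull, then $|G|=O(N^{2-\delta(d)})$.

The property is the case where $\pi$ is the identity. For $d\le1$ the claim holds because $|G|\le2$.

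Let $d\ge2$. Cut both tracks into blocks of $\ell=\lceil N^{2\delta(d)}\rceil$ consecutive times. Call $(a,b)\in G$ a *corner of type $(v,w)$* if $v$ and $w$ have positive time, and $(a+v,b)$, $(a,b+w)$, $(a+v,b+w)$ belong to $G$ and to the same pair of blocks as $(a,b)$.

Within one pair of blocks, the non-corners form a bipartite graph without 4-cycles, with at most $\ell$ vertices per side. Such a graph has $O(\ell^{3/2})$ edges [Kővári et al., 1954]. So there are $O(N^2\ell^{-1/2})$ non-corners.

Fix one of the $O(\ell^{2c})$ types that occur, and let $U$ be the set of images $\pi(a+b)$ of its corners. The vectors $\pi v$ and $\pi w$ are independent, because four vertices cannot be collinear.

For $z\in U$, each of the points $z$, $z+\pi v$, $z+\pi w$, $z+\pi v+\pi w$ uniquely maximizes some functional on the image of $G$. Comparing with the corresponding translate of $U$ shows that each of these four functionals has $z$ as its unique maximizer on $U$. Their values on $(\pi v,\pi w)$ lie in the four different open quadrants. Hence some convex combination of them vanishes on both $\pi v$ and $\pi w$, and it still has $z$ as its unique maximizer on $U$.

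The points of $U$ therefore remain distinct vertices in the quotient by $\pi v$ and $\pi w$, which has dimension $d-2$. By induction,
$$|G|=O\bigl(N^2\ell^{-1/2}+\ell^{2c}N^{2-\delta(d-2)}\bigr)=O(N^{2-\delta(d)}).\qquad\square$$

## 5. Interval Features

Let $S$ be the track of points $s(\tau)$, each stored with a split point. If two split points give the same vector, we evaluate the resulting empty feature once and keep only one of them. It remains to maximize $\varphi(a-b)$ over $a,b\in S$ with $a$ later than $b$.

### 5.1. Algorithm for Three Classes

The algorithm follows the decomposition of Mampaey et al., but constructs each Minkowski difference by overlaying diagrams.

**Algorithm 1.** Start with a time range containing $S$ whose length is a power of two and is $O(N)$. If the current range contains at least two points:

1. Halve the range. Let $S_1$ and $S_2$ be the points in the earlier and the later half.
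2. If both are nonempty, overlay the diagrams of $S_2$ and $-S_1$ under each of the eight symmetries. Every cell identifies a pair $(a,b)\in S_2\times S_1$. Evaluate $\varphi(a-b)$ for each such pair.
3. Recurse on both halves.

Return the best interval encountered.

**Property 3.** For three classes and a convex measure, Algorithm 1 finds an optimal interval in $O(N^{4/3}\log^{7/2}N+|T|)$ time, using $O(N^{4/3}\log^{5/2}N)$ evaluations.

*Proof.* The endpoints of an optimal interval are separated in some call. That call evaluates all vertices of $S_2\oplus(-S_1)$, and so finds an optimum.

Consider a range of length $n$. The two hulls, and hence the diagrams, take $O(n\log n)$ time to compute [Preparata and Hong, 1977]. Two planar subdivisions of size $O(n)$ can be overlaid in $O((n+k)\log n)$ time, where $k$ is the size of the result [de Berg et al., 2008, Chapter 2]. By Property 1 and Euler's formula, $k=O(n^{4/3}\log^{5/2}n)$.

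There are $O(N/n)$ ranges of length $n$. Summing the resulting geometric series over the powers of two gives both bounds. □

The same algorithm handles some numeric targets. Suppose the target values are integers in $[-K,K]$, where $K$ is a positive integer, and $\varphi$ is a convex function of the size, sum, and sum of squares. Multiplying the size by $K^2$ gives a track of length $K^2N$. Property 3 then holds with $K^2N$ in place of $N$.

### 5.2. Algorithm for Any Number of Classes

Here we list the vertices for all pairs of short blocks at once. The standard perturbation method of linear programming [Charnes, 1952] ensures that no vertex is listed too often.

**Property 4.** There is an absolute constant $C$ such that, for every fixed $c\ge2$ and every convex measure, an optimal interval can be found in $O(N^{2-\eta_c}+|T|)$ time, where $\eta_c=\delta_c/(Cc^2)$.

*Proof.* Cut $S$ into blocks of $M\ge2$ consecutive times. Evaluate the $O(NM)$ intervals within blocks directly.

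A *label* is a pair $(\pm,v)$, where $v$ is a nonzero integer vector in $[-M,M]^c$. For $a\in S$, let $a'$ range over the other points of its block, and put
$$\mathcal C^+(a)=\{(+,a-a')\},\qquad\mathcal C^-(a)=\{(-,a'-a)\}.$$
Number the $O(M^c)$ labels. To label $i$, with vector $v_i$, attach the inequality $\langle u,v_i\rangle\ge\Gamma^i$ in the unknown $u\in\mathbb R^c$, where $\Gamma=c!M^c+1$.

Call $(a,b)$ *feasible* if the inequalities of $\mathcal C^+(a)\cup\mathcal C^-(b)$ have a common solution. By scaling $u$, the feasible pairs from two blocks correspond exactly to the vertices of the Minkowski difference of those blocks. So it suffices to evaluate the feasible pairs with $a$ in a later block than $b$. By Property 2, there are $O(N^2M^{-\delta_c})$ feasible pairs in all.

No point $u$ makes $c+1$ inequalities tight. Indeed, by Cramer's rule their vectors have a nontrivial integer dependence with coefficients $|\gamma_i|<\Gamma$. Tightness would give $\sum\gamma_i\Gamma^i=0$, which is impossible.

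For every set $F$ of at most $c$ labels, compute the minimum-norm solution $u_F$ of its inequalities, if there is one. Keep $F$ only if all its inequalities are tight at $u_F$. List the points $a$ for which $\mathcal C^+(a)$ contains the positive labels of $F$ and is satisfied by $u_F$. List the points $b$ in the same way, using $\mathcal C^-(b)$ and the negative labels. Output the product of the two lists.

If $(a,b)$ is output for $F$, then it is feasible, $u_F$ is the unique minimum-norm solution of its system, and $F$ consists of inequalities tight there. So each pair is output at most $2^c$ times. Conversely, every feasible pair is output when $F$ is its full set of tight inequalities, because dropping slack inequalities does not change the minimum-norm solution.

There are $O(M^{c^2})$ sets $F$. Each requires $O(NM)$ operations on numbers with $M^{O(c)}$ bits. The total time is thus
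$$O\bigl(NM^{C'c^2}+N^2M^{-\delta_c}\bigr)$$
for an absolute constant $C'\ge1$. Take $M=\lceil N^{1/(2C'c^2)}\rceil$ and $C=2C'$. □

## 6. Worst-Case Datasets

A *black-box algorithm* knows the dataset, but learns about $\varphi$ only by evaluating it, at arbitrary real points. It may be randomized. For every convex $\varphi$, it must return an optimal interval with probability at least $2/3$.

**Lemma 2.** If $I$ is the set of interval stamp points of a dataset, a black-box algorithm needs at least $\frac23|H(I)|-1$ evaluations in the worst case.

*Proof.* For $v\in H(I)$, scale a functional $u_v$ exposing $v$ so that $\langle u_v,z-v\rangle\le-|z-v|^2$ for all $z\in I$. Define the convex functions
$$\varphi_*(z)=\max_{v\in H(I)}\bigl(\langle u_v,z-v\rangle+|z-v|^2\bigr),\qquad\varphi_v(z)=\max\bigl(\varphi_*(z),\ \langle u_v,z-v\rangle+\tfrac14\bigr).$$
Then $\varphi_*\le0$ on $I$, and $\varphi_v=\varphi_*$ outside the open ball of radius $1/2$ about $v$. So $v$ is the unique maximizer of $\varphi_v$ on $I$.

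The balls are disjoint. A deterministic algorithm making $q$ evaluations on $\varphi_*$ behaves identically on all but at most $q$ of the $\varphi_v$. It is therefore correct on at most $q+1$ of them. Averaging over the random choices completes the proof. □

In both constructions below, we pad the dataset to exactly $N$ examples by adding examples outside the range of $T$. The first places two of Jarník's polygons in different planes.

**Property 5.** For three classes, every black-box algorithm needs $\Omega(N^{4/3})$ evaluations in the worst case.

*Proof.* List the reduced fractions in $]0,1]$ with denominator at most $k$ as $b_1/a_1>\dots>b_m/a_m$. There are $m=\Theta(k^2)$ of them. Let the successive intervals between adjacent split points have class counts
$$(a_m,0,b_m),\dots,(a_1,0,b_1),\ (0,a_1,b_1),\dots,(0,a_m,b_m).$$
This uses $O(k^3)$ examples.

Given $1\le i,j\le m$, choose $\nu_1$ just below $b_i/a_i$ and $\nu_2$ just below $b_j/a_j$. The functional $n_3-\nu_1n_1-\nu_2n_2$ is positive on the $i$ pieces nearest the center on the left and on the $j$ nearest on the right. It is negative on all other pieces. The union of the positive pieces is thus the unique maximizing interval. This gives $m^2=\Omega(k^4)$ vertices. Take $k=\Theta(N^{1/3})$ and apply Lemma 2. □

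**Property 6.** For fixed $c\ge8$, let $Q=1\cdot3\cdot5\cdots(2\lfloor c/2\rfloor-5)$. Every black-box algorithm needs $\Omega(N^{2-2/Q})$ evaluations in the worst case.

*Proof.* Let $m=\lfloor c/2\rfloor-1$. We work in $\mathbb Z^{2m+1}$, with coordinates numbered $0,\dots,2m$. For a large integer $L$, put
$$L_m=L,\qquad K_j=L_j^{2j-4},\qquad L_{j-1}=K_jL_j\qquad(3\le j\le m).$$
Then $L_2=L^Q$ and $\prod_jK_j=L^{Q-1}$.

*Chains.* Choose $\omega_1,\dots,\omega_{2m}$ independently and uniformly in $[0,1]$. Fix a level $j\in\{3,\dots,m\}$ and an index $i\in\{2j-1,2j\}$. For $v\in\{1,\dots,L_j\}^{2j-2}$, the numbers $\omega_i+\sum_k\omega_kv_k$ are uniform and pairwise independent modulo 1.

In expectation, $2K_j$ of them lie within $L_j^{-2}$ of an integer. By Chebyshev's inequality, at least $K_j$ do, except with probability $O(1/K_j)$. By a union bound over the differences $v-v'$, they are all at least $L_j^{-(2j-3/2)}$ apart modulo 1, except with probability $O(L_j^{-1/2})$. Fix $\omega$ for which both statements hold for all $i$, and put $u^*=(1,\omega_1,\dots,\omega_{2m})$.

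From $K_j$ such vectors $v$, form integer vectors $e$ as follows. Coordinates $1,\dots,2j-2$ equal $v$, coordinate $i$ equals 1, and coordinate 0 is chosen so that $|\langle u^*,e\rangle|\le L_j^{-2}$. All other coordinates vanish. These vectors have length $O(L_j)$. Sort them by decreasing $\langle u^*,e\rangle$, and let *chain $i$* be the set of their $K_j+1$ prefix sums.

*All sums are vertices.* Choose one point in each chain. For $i=5,\dots,2m$ in turn, we change coordinate $i$ of $u^*$ by at most $2L_j^{-2}$, where $j$ is the level of $i$.

The earlier changes move the value on a vector of chain $i$ by $O(L_jL_{j-1}^{-2})=O(L_j^{-(4j-7)})$. This is $o(L_j^{-(2j-3/2)})$ because $j\ge3$. So the values remain strictly ordered, and remain less than $2L_j^{-2}$ in absolute value. Changing coordinate $i$ shifts them all equally. We can therefore make them positive on the chosen prefix and negative after it. Later changes do not affect this chain.

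The final functional $u$ has the chosen point as its unique maximizer in every chain. It also has $u_0=1$ and bounded entries. Let $A$ be the Minkowski sum of the odd chains and $B$ that of the even chains. Then $A\oplus B$ has at least $L^{2Q-2}$ points, each exposed by such a functional.

*The dataset.* The sum of the odd chains at levels $j,\dots,m$ is visited by a closed walk of $O(L_{j-1})$ unit steps from the origin. To see this inductively, walk along the chain at level $j$, perform the walk for the later levels at each of its points, and return. This takes $O(K_jL_j)$ steps. The same holds for the even chains.

Concatenate a closed walk through $-A$, then $Y$ steps in the positive direction of coordinate 0, and then a translated closed walk through $B$. Place a split point at one visit of each point of $-A$ in the first part, and of each point of the translate of $B$ in the last part.

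Intervals from the first part to the last give a translate of $A\oplus B$, on which each functional $u$ above has maximum at least $Y$. On all other intervals, $u$ is $O(L_2)$. If $Y$ is a sufficiently large constant multiple of $L_2$, then all points of the translate remain vertices.

Finally, encode a positive step in coordinate $i$ by one example of class $i+1$. Encode a negative step by one example of every class other than $i+1$. The linear map $n\mapsto(n_{i+1}-n_c)_{0\le i\le2m}$ recovers the displacements of the walk from the class counts. We obtain a dataset with $O(L^Q)$ examples whose interval hull has at least $L^{2Q-2}$ vertices. Take $L=\Theta(N^{1/Q})$ and apply Lemma 2. □

By Stirling's formula, $2/Q$ lies within a factor $2^{O(c)}$ of $c^{-c/2}$. The same is true of $\eta_c$.

## 7. Conclusions

For black-box convex measures, linear-time interval search is possible with two classes and impossible with three. With three classes the exponent is exactly $4/3$, and the upper and lower bounds differ by a polylogarithmic factor. With any fixed number of classes the exponent stays below 2, by an amount that we determined up to a factor $2^{O(c)}$.

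We have not determined the exact exponent for any $c\ge4$, and the saving proved there is too small to be of practical use. The lower bounds also leave room for faster algorithms that exploit the formula of a particular measure.
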